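# Sample Spacings and Rearrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percentile of the sample spacings has recently been proposed as a bandwidth for density estimation. Such a rule sees the lengths of the spacings but not their order. We ask which densities can be told apart from this information, allowing arbitrary statistics. For positive densities on an interval that are Hölder continuous of order $s>1/4$, the unordered spacings reveal the decreasing rearrangement, carry a bounded amount of information about the two endpoint values, and asymptotically contain nothing else. We find the exact limit of the total variation distance between their laws under any two such densities. The threshold $1/4$ is sharp, and for $1/4<s<1/2$ the rate $n^{1/2-2s}$ has the best possible exponent. It follows that no bandwidth selector based on the unordered spacings stays within a fixed factor of the optimal AMISE throughout a $C^1$ neighborhood of a smooth density.

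## 1 Introduction

Sample spacings, the distances between consecutive order statistics, are a long-standing tool of nonparametric statistics. They are used in tests of fit (Sherman, 1950), in the analysis of two-sample tests (Blum and Weiss, 1957), and in parameter estimation (Ranneby, 1984). Pyke (1965) surveys the classical theory. Tenkorang, Ohene-Obeng and Su (2025) use them to tune their density estimator SHIDE. They take a percentile of the spacings as the bandwidth, observe that it is too small, and rescale it by a power of $n$ and by pilot estimates.

A percentile is a symmetric function of the spacings, and the relevant notion for such functions is rearrangement. Two densities $f$ and $g$ are *equimeasurable* if $\{f>c\}$ and $\{g>c\}$ have the same Lebesgue measure for every $c>0$. The proportion of spacings exceeding $t/n$ converges to $\int fe^{-tf}$ (Blum and Weiss, 1957; Pyke, 1965), so equimeasurable densities give the same limit. This describes only one statistic, however. A more elaborate function of the $n-1$ exactly observed lengths might recover the curvature of $f$, or its number of modes, and make the pilot estimates unnecessary.

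We show that this cannot happen. Above Hölder smoothness $1/4$, equimeasurable densities with the same endpoint values give unordered spacings whose laws merge in total variation. At smoothness $1/4$ this fails, and below it a classical statistic separates some rearrangements perfectly. To our knowledge, the question has not been considered before for fixed densities. Section 3.3 describes the closest results.

Section 2 represents the law of the spacings through convolution. Section 3 gives the main results, Section 4 applies them to bandwidth selection, and Section 5 discusses their scope. Proofs are collected in the Supplement.

## 2 Spacings and Convolution

Let $X_1,\dots,X_n$ be independent with density $f$, and let $d_i=X_{(i+1)}-X_{(i)}$. Write $P_f^n$ for the law of the multiset $\{d_1,\dots,d_{n-1}\}$. For a density on $[0,1]$, write $\bar P_f^n$ for the law of this multiset after the end spacings $X_{(1)}$ and $1-X_{(n)}$ have been added without labels.

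### 2.1 Convolution of Multisets

The finite signed measures on finite multisets of positive numbers form a commutative Banach algebra. The product is convolution with respect to union, and the norm $\|\cdot\|$ is total variation, so that $\mathrm{TV}(P,Q)=\|P-Q\|/2$.

Let $[D]$ be the point mass at $D$, and put $[t]=[\{t\}]$ and $1=[\emptyset]$. Let $\ell(D)$ be the sum of the elements of $D$, and let $N^{(j)}$ be the restriction of a measure $N$ to multisets with $j$ elements. An integrable function $\phi$ on $(0,\infty)^k$ is a *kernel of order $k$*, and we set

$$
z(\phi)=\int\phi(t_1,\dots,t_k)\prod_{i=1}^k([t_i]-1)\,dt .
$$

Integrals of measures are taken setwise, and kernels of order zero are constants. We have $z(\phi)z(\psi)=z(\phi\otimes\psi)$ and $\|z(\phi)\|\le2^k\int|\phi|$. For $\Lambda\ge0$ of order one, $e^{z(\Lambda)}$ is the law of a Poisson process with intensity $\Lambda$. Two kernels will recur:

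$$
p_\beta(t)=\beta e^{-\beta t},\qquad q_\beta(t)=(1-\beta t)p_\beta(t).
$$

Spacings have a prescribed sum, whereas Poisson multisets do not. To restore the constraint, fix $b>0$ and let $U_y$ be the law of the gaps into which a Poisson process of rate $b$ cuts $[0,y]$. Define the *completion*

$$
\mathcal C_yN=\int_{\ell(D)<y}[D]\,U_{y-\ell(D)}\,N(dD).
$$

It satisfies

$$
\|\mathcal C_yN\|\le\|N\|,\qquad \mathcal C_y([t]N)=[t]\,\mathcal C_{y-t}N\quad(t<y).\tag{1}
$$

Conditioning on the first gap gives $U_y=\int_0^yp_b(t)[t]U_{y-t}\,dt+e^{-by}[y]$. Hence

$$
\mathcal C_y\big(z(p_b)[D]\big)=-e^{-b(y-\ell(D))}[D]\,[y-\ell(D)]\tag{2}
$$

when $\ell(D)<y$, and the left side vanishes otherwise. Completion therefore nearly annihilates multiples of $z(p_b)$, provided that much length remains to be filled.

### 2.2 A Signed Poisson Approximation

**Assumption 1.** The density $f$ is defined on $[0,1]$. For some $s\in(0,1/2]$ and $H\ge1$, it satisfies $1/H\le f\le H$ and $|f(x)-f(x')|\le H|x-x'|^s$.

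Put $\lambda(x)=f(x/n)$ on $[0,n]$ and $S(x,x')=\exp(-\int_x^{x'}\lambda)$, and set

$$
b=\max f,\qquad T=(\log n)^2,\qquad r=H^{-2},\qquad \eta=r^3/(8H^3).
$$

For $I=[u,v]\subset[0,n]$ with $|I|\ge T^3$, let $Z_I$ be the law of the gaps, including both end gaps, into which a Poisson process of intensity $\lambda$ cuts $I$. At $\tau\le T$, their mean measure has density

$$
m_I(\tau)=\int_u^{v-\tau}\lambda(x)\lambda(x+\tau)S(x,x+\tau)\,dx+\lambda(u+\tau)S(u,u+\tau)+\lambda(v-\tau)S(v-\tau,v).\tag{3}
$$

Define

$$
M_I^0=\int_I\lambda(x)\,p_{\lambda(x)}\,dx,\qquad Q_I=\int_I\lambda(x)\,\big(p_{\lambda(x)}-r^2p_b\big)\otimes q_{\lambda(x)}\,dx .
$$

Let $M_I=m_I-q_b$ on $(0,T]$ and $M_I=M_I^0$ on $(T,\infty)$. Our approximation to $Z_I$ is

$$
G_I=\mathcal C_{|I|}\,e^{\Gamma_I},\qquad \Gamma_I=z\big(M_I-\eta|I|p_b\big)+z(Q_I).\tag{4}
$$

The two terms of $\Gamma_I$ account for the mean and the covariance of the gaps. By (2), the multiples of $p_b$ have almost no effect on $G_I$, but they are needed to control it. The first leaves a fixed fraction of the length to be completed. The second keeps the signed measure $e^{\Gamma_I}$ bounded in $L^2$.

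## 3 Theoretical Analysis

Constants $C,c>0$ depend only on $s$ and $H$, and $n\ge3$. Put $\varepsilon_n=n^{-s}(\log n)^{12}$. We measure roughness at the scale of one spacing by

$$
\Omega_n(f)=\sqrt n\sup_{0<h\le1/n}\int_0^{1-h}\{f(x+h)-f(x)\}^2\,dx\ \le\ H^2n^{1/2-2s}.
$$

### 3.1 Asymptotic Properties

The first result shows that (4) remains accurate after conditioning on the number of points.

**Proposition 1.** *Under Assumption 1, for $n\ge n_0(s,H)$ and every $I=[u,v]\subset[0,n]$ with $u\le T$ and $v\ge n-T$,*

$$
\sup_j\big\|(Z_I-G_I)^{(j)}\big\|\le Cn^{-1/2}\varepsilon_n .
$$

Both $M_I^0$ and $Q_I$ are unchanged when $\lambda$ is rearranged within $I$. Thus the arrangement enters the approximation only through the mean (3). Bounding that dependence gives the main theorem. Let $\mathcal E_f$ be the law of $E_1/f(0)+E_2/f(1)$, where $E_1,E_2$ are independent standard exponential variables.

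**Theorem 1.** *Let $f$ and $g$ satisfy Assumption 1, and put $\delta_n=\Omega_n(f)+\Omega_n(g)+\varepsilon_n$.*

*(i) If $f$ and $g$ are not equimeasurable, then $\mathrm{TV}(P_f^n,P_g^n)\to1$.*

*(ii) If they are equimeasurable, then*

$$
\big|\mathrm{TV}(P_f^n,P_g^n)-\mathrm{TV}(\mathcal E_f,\mathcal E_g)\big|\le C\delta_n,\qquad \mathrm{TV}(\bar P_f^n,\bar P_g^n)\le C\delta_n .
$$

*In particular, for $s>1/4$, $\mathrm{TV}(P_f^n,P_g^n)\to0$ if and only if $f$ and $g$ are equimeasurable and $\{f(0),f(1)\}=\{g(0),g(1)\}$.*

The last statement also holds when both moduli of continuity are $o(h^{1/4})$, since then $\delta_n\to0$. The endpoints appear because the spacings add up to the sample range. The proof shows that, when $\delta_n\to0$, a test based on the range alone is asymptotically best for separating two rearrangements.

For example, no test based on the unordered spacings distinguishes $1+\frac12\cos2\pi x$ from $1+\frac12\cos200\pi x$ in the limit. For the pair $1\pm\frac12\cos2\pi x$, the limiting distance is that between gamma laws of shape 2 and rates $3/2$ and $1/2$, namely $(8+6\log3)/27\approx0.54$.

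We next show that the roughness term cannot be removed.

**Theorem 2.** *For $0<s<1/2$, let*

$$
f(x)=1+\frac{1-2^{-s}}2\sum_{j\ge0}2^{-js}\cos(2\pi2^jx),\qquad g_k(x)=f(kx),\quad k\in\mathbb N .
$$

*These are equimeasurable densities on $[0,1]$ with the same endpoint values, and each satisfies Assumption 1 with exponent $s$. There are $c>0$ and $k_0$, depending only on $s$, such that the following hold for each $k\ge k_0$.*

*(i) If $s<1/4$, then $\mathrm{TV}(P_f^n,P_{g_k}^n)\to1$.*

*(ii) If $s=1/4$, then $\liminf_n\mathrm{TV}(P_f^n,P_{g_k}^n)\ge1-2e^{-ck}$.*

*(iii) If $s>1/4$, then $\mathrm{TV}(P_f^n,P_{g_k}^n)\ge c\,n^{1/2-2s}/\sqrt{\log n}$ for all large $n$.*

The exponent has a simple interpretation. The density changes by about $n^{-s}$ across one spacing. The first-order effects of these changes telescope along the interval. The second-order effects add up to $n^{1-2s}$, which competes with fluctuations of size $\sqrt n$.

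### 3.2 Extension to Densities on the Line

Since the bounds are uniform, they can be applied conditionally. This covers rearrangements that leave the tails alone, whatever those tails are.

**Proposition 2.** *Let $f$ and $g$ be equimeasurable densities on $\mathbb R$. Suppose that they are positive and Hölder continuous of order $s>1/4$ on a compact interval $J$, and agree outside a compact subset of its interior. Then $\mathrm{TV}(P_f^n,P_g^n)\to0$.*

### 3.3 Comparison with Earlier Results

Chibisov (1961) and Lockhart (2016, Theorem 9) showed that tests symmetric in the spacings are asymptotically powerless against $n^{-1/2}$ perturbations of the uniform density. Additive spacing statistics begin to detect perturbations at size $n^{-1/4}$ (Sethuraman and Rao, 1970), which reflects the same quadratic response as our threshold. The argument of Chibisov and Lockhart uses the exchangeability of uniform spacings and the contiguity of the alternatives. In Theorem 1 the spacings need not be exchangeable under either density, and for $f\ne g$ the two samples are asymptotically singular. The results we know for fixed densities concern particular statistics, such as the power sums of Weiss (1957).

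Han and Niles-Weed (2024) and Liang and Han (2025) bound the divergence between a shuffled vector with independent coordinates and an i.i.d. sample. Their bounds give contiguity. Here the coordinates are dependent, because the law of each spacing depends on the sum of its predecessors, and we obtain the exact limiting distance.

The convolution method is due to Le Cam (1960); see Roos (2015) for a version covering point processes. Signed exponentials with a quadratic term are classical in Poisson approximation (e.g., Presman, 1983), as are estimates by orthogonal expansion (see Zacharovas and Hwang, 2008). The product in the proof of Lemma 2 also occurs in Liang and Han (2025). What we add is completion at the maximal rate, and the use of (2) to make the quadratic term a strict contraction.

## 4 Bandwidth Selection

For a second-order kernel $K$ with variance $\sigma_K^2$ and $R(K)=\int K^2$, the usual criterion is

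$$
\mathrm{AMISE}_f(h)=\tfrac14\sigma_K^4\,\Psi(f'')\,h^4+\frac{R(K)}{nh},\qquad \Psi(f'')=\int(f'')^2 .
$$

Denote its minimizer by $h_{\mathrm{opt}}(f)$. The criterion used for SHIDE multiplies $R(K)$ by a constant, which changes nothing below.

### 4.1 Selectors Based on Unordered Spacings

A rearrangement can increase $\Psi$ without limit while barely moving the density. Proposition 2 turns this into a lower bound for all selectors.

**Theorem 3.** *Let $f\in C^2(\mathbb R)$ be a density with $\Psi(f'')<\infty$, and let $\hat h_n>0$ be any measurable function of $\{d_1,\dots,d_{n-1}\}$. For all $L>1$ and $\epsilon>0$, there is an equimeasurable density $g\in C^2(\mathbb R)$ with the same critical points as $f$, with $\Psi(g'')<\infty$ and $\|g-f\|_{C^1}\le\epsilon$, such that*

$$
\limsup_{n\to\infty}\ \mathbb P_g\Big\{\mathrm{AMISE}_g(\hat h_n)>L\min_h\mathrm{AMISE}_g(h)\Big\}\ge1-\epsilon .
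$$

*If $\hat h_n/h_{\mathrm{opt}}(f)\to1$ in probability under $f$, then $g$ can be chosen so that the displayed probability tends to one.*

In particular, the failure occurs among unimodal densities arbitrarily close to the normal.

### 4.2 The Calibrated Percentile Rule

The calibrated selector of Tenkorang, Ohene-Obeng and Su (2025) uses pilot estimates of $\Psi(f'')$ and of $f(x_\alpha)$ at a chosen point $x_\alpha$. Theorem 3 shows that some such input beyond the unordered spacings is unavoidable.

The choice of $x_\alpha$ also matters. By the classical limit quoted in Section 1, $n$ times the $\alpha$-quantile of the spacings converges to the root $t_\alpha$ of $\int fe^{-tf}=1-\alpha$. With consistent pilots, the ratio of their selector to $h_{\mathrm{opt}}(f)$ therefore tends to $t_\alpha f(x_\alpha)/\{-\log(1-\alpha)\}$. The equivalence in their Proposition 5 requires this number to equal one. It exceeds one when $x_\alpha$ maximizes a continuous density on $\mathbb R$, because then $\int fe^{-tf}>e^{-tf(x_\alpha)}$ for $t>0$.

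## 5 Discussion

Above smoothness $1/4$, we have determined exactly which pairs of positive densities on an interval the unordered spacings can separate. A functional that varies between rearrangements, such as the integrated squared curvature or the number of modes, cannot be estimated consistently from them.

Some questions remain. The upper and lower bounds for $1/4<s<1/2$ differ by a factor $\sqrt{\log n}$. We have not identified the limiting distance at $s=1/4$, nor the exact rate for $s\ge1/2$. Rearrangements that alter a vanishing tail are also not covered. There the largest spacings should play the role that the range plays in Theorem 1.

---

# Supplementary Material

## A Proofs

### A.1 Auxiliary Lemmas

In Sections A.1–A.3, $n$ is large in terms of $s$ and $H$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the intervals considered. Let $I=[u,v]$ have length $y\ge T^3$, and put

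$$
a=\min_I\lambda,\qquad I_t=[u,v-t],\qquad \kappa(t)=\lambda(v-t)S(v-t,v)\,\mathbf 1\{t\le T\}.
$$

Thus $\kappa$ is the density of the last gap on $(0,T]$. For a kernel of order $k$, let

$$
|\phi|_*=\operatorname{ess\,sup}\,|\phi(t_1,\dots,t_k)|\,e^{3a(t_1+\dots+t_k)/4}.
$$

The kernels $p_\beta$, $q_\beta$ and their $\beta$-derivatives are bounded in this norm for $a\le\beta\le b$.

We write $O_k(\alpha)$ for $z(\phi)$ with $\phi$ of order $k$ and $|\phi|_*\le C\alpha$. Then $O_k(\alpha)O_l(\alpha')=O_{k+l}(\alpha\alpha')$. If $Y_t=O_k(\alpha)$ uniformly in $t$, then $\int\kappa(t)Y_t\,dt=O_k(\alpha)$ and $\int\kappa(t)([t]-1)Y_t\,dt=O_{k+1}(\alpha)$.

**Lemma 1.** *(i) $M_I(\tau)/M_I^0(\tau)\to1$ uniformly in $I$ and $\tau$.*

*(ii) $|M_I(\tau)-M_I^0(\tau)|\le C\{1+\sqrt n\,\Omega_n(f)\}(1+\tau)^4e^{-a\tau}$.*

*(iii) Let $y\ge2T^3$, $\beta=\lambda(v)$, and $\mu_t=M_I-M_{I_t}$ for $t\le T$. Then $|\mu_t-t\beta p_\beta|_*\le CT(T/n)^s$, and $|\int\kappa(t)\mu_t\,dt-\kappa|_*$ is negligible.*

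*Proof.* In (i) and (ii), only $\tau\le T$ needs attention.

(i) The integrand in (3) is $\lambda(x)^2e^{-\lambda(x)\tau}\{1+O(T^2n^{-s})\}$. The two end terms, $|q_b|$, and the part of $M_I^0$ coming from $[v-\tau,v]$ are at most $CT(e^{-\lambda(u)\tau}+e^{-\lambda(v)\tau})$. Integrating over length $T^3$ at either end gives $M_I^0(\tau)\ge cT^3(e^{-\lambda(u)\tau}+e^{-\lambda(v)\tau})$, since $T(T^3/n)^s\to0$.

(ii) Let $\Phi_1(\alpha)=\int_b^\alpha\xi e^{-\tau\xi}d\xi$ and $\Phi_2(\alpha)=\int_b^\alpha\tau\xi^2e^{-\tau\xi}d\xi$. Expand to first order about $\lambda(x)$. The integrand in (3), minus $\lambda(x)^2e^{-\lambda(x)\tau}$, equals

$$
\Phi_1(\lambda(x+\tau))-\Phi_1(\lambda(x))-\frac1\tau\int_0^\tau\{\Phi_2(\lambda(x+t))-\Phi_2(\lambda(x))\}\,dt
$$

up to an error of at most

$$
C(1+\tau)^2e^{-a\tau}\Big[\{\lambda(x+\tau)-\lambda(x)\}^2+\frac1\tau\int_0^\tau\{\lambda(x+t)-\lambda(x)\}^2dt\Big].
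$$

On integration over $x\in[u,v-\tau]$, the first display telescopes to $O((1+\tau)^2e^{-a\tau})$. The terms listed in (i) obey the same bound. For the second display, splitting a shift into $\lceil t\rceil$ equal steps gives

$$
\int_0^{n-t}\{\lambda(x+t)-\lambda(x)\}^2dx\le(1+t)^2\sqrt n\,\Omega_n(f).
$$

(iii) For $\tau\le T$, $\mu_t(\tau)$ is the integral in (3) taken over $[v-t-\tau,v-\tau]$, plus the difference of the two right-end terms. For $\tau>T$, it is $\int_{v-t}^v\lambda p_\lambda(\tau)\,dx$. Both expressions involve $\lambda$ only on $[v-2T,v]$, and both equal $t\beta p_\beta(\tau)$ if $\lambda$ is replaced by $\beta$. The replacement costs at most $C(1+t)(T/n)^s(1+\tau)e^{-a\tau}$. This proves the first bound.

Conditioning on the last gap gives, almost everywhere on $(0,T]$,

$$
m_I=\kappa+\int\kappa(t)\,m_{I_t}\,dt+m^+ .
$$

Here $m^+$ is the contribution of the event that the last gap exceeds $T$, so $0\le m^+\le S(v-T,v)\,m_{I_T}$. Consequently

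$$
\int\kappa(t)\mu_t\,dt-\kappa=m^+-S(v-T,v)\,m_I,
$$

which is bounded in absolute value by $Cne^{-aT}e^{-a\tau}$. For $\tau>T$, use $\mu_t(\tau)\le CTe^{-aT/4}e^{-3a\tau/4}$. ∎

For an integrable $\Lambda>0$, put $|\phi|_\Lambda^2=\int\phi^2/\Lambda^{\otimes k}$. Let $\|N\|_\Lambda$ be the $L^2$ norm of the density of $N$ with respect to the Poisson law $e^{z(\Lambda)}$, so that $\|N\|\le\|N\|_\Lambda$.

We use the Wiener–Itô isometry (Last and Penrose, 2018, Chapter 12) in the following form. By the Mecke formula, the density of $z(\phi)e^{z(\Lambda)}$ is the multiple Wiener–Itô integral of $\phi/\Lambda^{\otimes k}$. For kernels with $|\phi|_\Lambda<\infty$, these densities are orthogonal for different $k$, and

$$
\|z(\phi)e^{z(\Lambda)}\|_\Lambda^2=k!\,|\mathrm{sym}\,\phi|_\Lambda^2 ,
$$

where sym denotes symmetrization.

**Lemma 2.** *Let $\psi$ have order one and $|\psi|_\Lambda\le1$. Let $Q$ have order two, with $|Q|_\Lambda\le B$ and*

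$$
2\Big|\int Q\,(h\otimes h)\Big|\le\rho\int h^2\Lambda\qquad\text{for all }h\in L^2(\Lambda),
$$

*where $0<\rho<1$. Then, for $\phi$ of order $k$,*

$$
\|e^{z(\Lambda)+z(\psi)+z(Q)}z(\phi)\|_\Lambda\le C(B,\rho,k)\,|\phi|_\Lambda .
$$

*Proof.* We may symmetrize $Q$ and write $2Q=\sum_i\gamma_i\,e_i\otimes e_i$, with the $e_i$ orthonormal for $|\cdot|_\Lambda$. Then $|\gamma_i|\le\rho$ and $\sum\gamma_i^2\le4B^2$. Put $c_j=(2j)!\,(j!)^{-2}|\mathrm{sym}\,Q^{\otimes j}|_\Lambda^2$.

The tensors $\mathrm{sym}\bigotimes_ie_i^{\otimes2\alpha_i}$ with $\sum\alpha_i=j$ are orthogonal and have squared norms $\prod_i(2\alpha_i)!/(2j)!$. Therefore

$$
\sum_jc_jx^j=\prod_i\sum_{\alpha\ge0}\binom{2\alpha}\alpha\Big(\frac{x\gamma_i^2}4\Big)^\alpha=\prod_i(1-x\gamma_i^2)^{-1/2}.
$$

Taking $x=1/\rho$ gives $c_j\le C(B,\rho)\rho^j$. Expand $e^{z(Q)}$. By orthogonality, and because symmetrization is a contraction,

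$$
\|e^{z(\Lambda)+z(Q)}z(\phi)\|_\Lambda^2\le k!\,|\phi|_\Lambda^2\sum_j\binom{2j+k}kc_j\le\frac{C(B,\rho)\,k!}{(1-\sqrt\rho)^{k+1}}\,|\phi|_\Lambda^2 .
$$

Apply this bound to $\psi^{\otimes i}\otimes\phi$, and sum the series for $e^{z(\psi)}$ using $\sum_iC^i\sqrt{(i+k)!}/i!<\infty$. The series converge in total variation as well as in $L^2$, so the two limits agree. ∎

Define

$$
\|N\|_{(y)}=\|N\|+\sqrt y\,\sup_j\|N^{(j)}\|,\qquad \langle N\rangle=\sup_{y-T\le y'\le y}\|\mathcal C_{y'}N\|_{(y)} .
$$

By (1), $\|\mathcal C_y([t]N)\|_{(y)}\le\langle N\rangle$ for $t\le T$. Call $Y=z(\phi_1)+z(\phi_2)$ *small* if $\phi_i$ has order $i$ and $|\phi_i|_*\le c_0y^{i/2}$. The constant $c_0=c_0(s,H)$ is fixed in the next proof.

**Lemma 3.** *Let $Y$ be small, let $0<\theta\le1$, and let $\phi$ have order $k\le6$. Then $N=e^{\theta(\Gamma_I+Y)}z(\phi)$ satisfies*

$$
\|N\|+\langle N\rangle\le C(\theta y)^{-k/2}|\phi|_*,\qquad \langle z(p_b)N\rangle\le C\theta^{-k/2}e^{-cy}|\phi|_* .
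$$

*Proof.* Put $\Lambda=M_I-\eta yp_b$. Since $M_I^0(t)\ge H^{-2}ye^{-bt}$, we have $\eta yp_b\le r^3M_I^0/8$. Lemma 1(i) then gives

$$
\Lambda\ge(1-r^3/4)M_I^0 .
$$

By the Hölder condition, $\lambda\le5a/4$ on a subinterval of $I$ of length at least $cy$. Hence $\Lambda(t)\ge cye^{-5at/4}$, and

$$
|\phi|_\Lambda\le Cy^{-k/2}|\phi|_* .\tag{5}
$$

In particular, $|Q_I|_\Lambda\le C$.

We now verify the contraction condition. For $a\le\beta\le b$, consider $h_1=1-r^2p_b/p_\beta$ and $h_2(t)=1-\beta t$ in $L^2(p_\beta)$. Since $\int p_b^2/p_\beta\le b/\beta\le1/r$,

$$
\|h_1\|_2\le1-r^2+r^3/2,\qquad\|h_2\|_2=1,\qquad|(h_1,h_2)|=r^2(1-\beta/b)\le r^2-r^3 .
$$

The operator $h_1\otimes h_2+h_2\otimes h_1$ has norm $\|h_1\|_2\|h_2\|_2+|(h_1,h_2)|\le1-r^3/2$. In other words,

$$
2\Big|\int(p_\beta-r^2p_b)h\int q_\beta h\Big|\le(1-r^3/2)\int h^2p_\beta .
$$

Multiply by $\beta=\lambda(x)$ and integrate over $I$. Then $Q_I$ satisfies the condition of Lemma 2 with $\rho=(1-r^3/2)/(1-r^3/4)$.

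By (5), we can choose $c_0$ so that $|\phi_1|_\Lambda\le1$ and $Q_I+\phi_2$ satisfies the condition with $(1+\rho)/2$. The hypotheses of Lemma 2 persist when $\Lambda$, $\psi$ and $Q$ are all multiplied by $\theta$. Thus

$$
\|N\|_{\theta\Lambda}\le C(\theta y)^{-k/2}|\phi|_* .
$$

Next, $\int tM_I^0(t)\,dt=y$. With $c_1=\eta/(4H)$, Lemma 1(i) gives $\int t\Lambda(t)\,dt\le(1-2c_1)y$ and $\Lambda(t)\le Cye^{-t/H}$. For small $\alpha>0$, it follows that

$$
\int(e^{\alpha t}-1)\,\theta\Lambda(t)\,dt\le\alpha(1-2c_1)y+C\alpha^2y .
$$

By Chernoff's bound, $\{\ell>(1-c_1)y\}$ has probability at most $e^{-2cy}$ under $e^{z(\theta\Lambda)}$. By Cauchy–Schwarz, its $|N|$-measure is at most $e^{-cy}\|N\|_{\theta\Lambda}$.

Outside this event, $y'-\ell\ge c_1y/2$. The number of gaps added by the completion is then one plus a Poisson variable of mean at least $cy$, whose point probabilities are at most $Cy^{-1/2}$. This proves the bound on $\langle N\rangle$. Splitting on the same event in (2) proves the bound on $\langle z(p_b)N\rangle$. ∎

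Fix $x_0$ with $\lambda(x_0)=b$, and call $I$ *anchored* if its distance from $x_0$ is at most $T$. On an anchored interval, $b-\lambda\le C\omega$, where $\omega=(y/n)^s\le1$. The next lemma shows that $G_I$ nearly satisfies the recursion obtained by removing the last gap.

**Lemma 4.** *If $I$ is anchored and $y\ge2T^3$, then $\mathcal R_I=\int\kappa(t)[t]\,G_{I_t}\,dt-G_I$ satisfies*

$$
\|\mathcal R_I\|_{(y)}\le CT^3n^{-s}/y .
$$

*By reflection, the same holds for removal of the first gap.*

*Proof.* Put

$$
A_t=z(\mu_t-tbp_b),\qquad B_t=\int_{v-t}^v\lambda\,z(p_\lambda-p_b)\,z(q_\lambda)\,dx,\qquad\Delta_t=A_t+B_t,
$$

where $\lambda=\lambda(x)$. By Lemma 1(iii) and anchoring, $A_t=O_1(T\omega)$ and $B_t=O_2(T\omega)$. Moreover,

$$
\Gamma_I-\Gamma_{I_t}=\Delta_t+z(p_b)J_t,\qquad J_t=(b-\eta)t+(1-r^2)\int_{v-t}^v\lambda\,z(q_\lambda)\,dx .
$$

Since $y\ge T^3$, every perturbation of $\Gamma_I$ in this proof is small. By Lemma 3,

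$$
e^{\Gamma_{I_t}}-e^{\Gamma_I-\Delta_t}=-\int_0^1z(p_b)J_t\,e^{\Gamma_I-\Delta_t-\theta z(p_b)J_t}\,d\theta
$$

is negligible in $\langle\cdot\rangle$. By (1), $\mathcal R_I$ therefore equals $\mathcal C_y(e^{\Gamma_I}F)$ up to a negligible error, where $F=\int\kappa(t)[t]e^{-\Delta_t}dt-1$.

Taylor's formula gives $F=F_0+F_1+F_2+F_3$, with

$$
\begin{aligned}
F_0&=\int\kappa(t)\,dt-1,\qquad F_1=z(\kappa)-\int\kappa(t)A_t\,dt,\\
F_2&=\int\kappa(t)\big\{-([t]-1)A_t+\tfrac12A_t^2-B_t\big\}\,dt,\\
F_3&=\int\kappa(t)([t]-1)\big(\tfrac12A_t^2-B_t\big)\,dt\\
&\quad+\int\kappa(t)[t]\Big\{A_tB_t+\tfrac12B_t^2-\tfrac12\int_0^1(1-\theta)^2\Delta_t^3e^{-\theta\Delta_t}d\theta\Big\}\,dt .
\end{aligned}
$$

The constant $F_0=-S(v-T,v)$ is negligible. By Lemma 1(iii), $F_1$ is a bounded multiple of $z(p_b)$ plus a term with negligible kernel. Both contribute negligibly by Lemma 3.

For $F_2$, let $\beta=\lambda(v)$, $P=z(p_\beta)$ and $P_b=z(p_b)$. Replace $\kappa$ by $p_\beta$, $A_t$ by $t(\beta P-bP_b)$, and $B_t$ by $t\beta(P-P_b)z(q_\beta)$, and extend the integral to $(0,\infty)$. On $(0,T]$ we have $|\kappa(t)-p_\beta(t)|\le C(T/n)^s(1+t)e^{-at}$. Together with Lemma 1(iii), this shows that the error is $O_2(T^3n^{-s})$. Now

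$$
\int tp_\beta(t)([t]-1)\,dt=\frac{P-z(q_\beta)}\beta,\qquad\int tp_\beta=\frac1\beta,\qquad\int t^2p_\beta=\frac2{\beta^2}.
$$

So the resulting expression is

$$
\Big(P-\frac b\beta P_b\Big)\Big(z(q_\beta)-\frac b\beta P_b\Big)-(P-P_b)\,z(q_\beta).
$$

The terms $Pz(q_\beta)$ cancel, leaving $z(p_b)O_1(1)$. By Lemma 3, $F_2$ contributes at most $CT^3n^{-s}/y$.

Apart from the factors $[t]$ and $e^{-\theta\Delta_t}$, every term of $F_3$ is $O_k(T^3\omega)$ with $3\le k\le6$. The first factor is handled by the definition of $\langle\cdot\rangle$, and the second is a small perturbation. By Lemma 3, $F_3$ contributes at most $CT^3\omega y^{-3/2}$. This is at most $CT^3n^{-s}/y$, because $s\le1/2$. ∎

**Lemma 5.** *If $I$ is anchored and $T^3\le y\le2T^3$, then $\|Z_I-G_I\|\le CT^5n^{-s}$.*

*Proof.* Coupling by thinning gives $\|Z_I-U_y\|\le2\int_I(b-\lambda)\le Cy\omega$. If $\lambda$ is replaced by $b$ in (3), then $m_I-q_b$ becomes $(by+1)p_b$. Consequently

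$$
\Gamma_I=z(p_b)\big\{(b-\eta)y+1+(1-r^2)by\,z(q_b)\big\}+O_1(y\omega)+O_2(y\omega).
$$

Insert this for the first factor in $G_I-U_y=\int_0^1\mathcal C_y(\Gamma_Ie^{\theta\Gamma_I})\,d\theta$. By Lemma 3, the multiple of $z(p_b)$ contributes negligibly, since $\theta^{-1/2}$ is integrable. The other terms contribute at most $Cy\omega$, since $\|e^{\theta\Gamma_I}\|\le C$. Finally, $y\omega\le CT^5n^{-s}$. ∎

### A.2 Proof of Proposition 1

All definitions are invariant under reflection, so assume $x_0\le n/2$. Starting from $I^0=I$, remove the gaps of the Poisson process one at a time. Remove the first gap while the left endpoint is below $x_0$, and remove the last gap thereafter. Let $I^i$ be the interval remaining after $i$ steps, and let $D_i$ be the multiset of removed gaps.

Stop at the first step $\sigma$ at which either $|I^\sigma|\le2T^3$ or the removed gap exceeds $T$. Call the latter event *failure*. Unless failure has occurred, each interval is anchored and has length at least $2T^3-T$. Since $\sigma$ is at most one more than the number of points, $\mathbb E\sigma\le Cn$. The probability of failure is at most $e^{-T/H}\mathbb E\sigma$, which is negligible.

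Given the removed gaps, the points inside $I^i$ are again Poisson with intensity $\lambda$. Hence $\mathbb E([D_\sigma]Z_{I^\sigma};\text{no failure})$ differs negligibly from $Z_I$. Conditioning step by step also gives

$$
\mathbb E\big([D_\sigma]G_{I^\sigma};\text{no failure}\big)-G_I=\mathbb E\sum_{i<\sigma}[D_i]\,\mathcal R_{I^i},
$$

where $\mathcal R$ refers to the end being removed. The telescoping is justified by $\|G_{I^i}\|\le C$ and $\mathbb E\sigma<\infty$. Since $D_i$ has $i$ elements, $\|(Z_I-G_I)^{(j)}\|$ is at most a negligible term plus

$$
\mathbb E\sum_{i<\sigma}\big\|\mathcal R_{I^i}^{(j-i)}\big\|+\mathbb E\Big(\big\|(Z_{I^\sigma}-G_{I^\sigma})^{(j-\sigma)}\big\|;\text{no failure}\Big).\tag{6}
$$

By Lemma 4, each step with $|I^i|\ge n/4$ contributes at most $CT^3n^{-s-3/2}$. These steps contribute at most $CT^3n^{-s-1/2}$ in total.

All remaining terms arise after the removals from the left have ended. Condition on that first phase, and suppose it ends after $i_0$ steps with left endpoint $u^*\le n/2+T$. After $l\ge1$ further steps, the right endpoint has sub-density at most

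$$
\lambda(x)\,\mathbb P\Big\{\mathrm{Poisson}\Big(\int_x^v\lambda\Big)=l-1\Big\}
$$

at $x>u^*$. If $x-u^*<n/4$, then $v-x\ge n/5$, so this is at most $Cn^{-1/2}$ for every $l$. Also $\sum_l\|N^{(j-i_0-l)}\|\le\|N\|$ for every $N$. By Lemmas 4 and 5, the remaining terms of (6) total at most

$$
Cn^{-1/2}\Big(\int_{2T^3}^{n/4}\frac{T^3n^{-s}}y\,dy+\int_{2T^3-T}^{2T^3}T^5n^{-s}\,dy\Big)\le Cn^{-1/2}\,T^6n^{-s}.
$$

Since $T^6n^{-s}=\varepsilon_n$, the proof is complete. ∎

### A.3 Proof of Theorem 1

Put $W=n(1-\sum d_i)=nX_{(1)}+n(1-X_{(n)})$. This is a function of the unordered spacings.

**Part (i).** For $0<t<n$, consider a circular version of Sherman's (1950) statistic,

$$
V_t=\sum_{i=1}^{n-1}(nd_i-t)_++(W-t)_+ .
$$

Here $V_t/n$ is the measure of the set of $x\in\mathbb R/\mathbb Z$ for which the arc $(x,x+t/n)$ contains no observation. Let $\bar f(x)$ be the average of $f$ over that arc. For fixed $t$,

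$$
\mathbb E_fV_t=n\int_0^1(1-t\bar f/n)^n=n\int_0^1e^{-t\bar f}+O(1).\tag{7}
$$

Moving one observation changes $V_t$ by at most $t$. The bounded differences inequality (McDiarmid, 1989) gives

$$
\mathbb P\{\pm(V_t-\mathbb EV_t)\ge x\}\le\exp\{-2x^2/(nt^2)\}.\tag{8}
$$

Thus $V_t/n\to\int_0^1e^{-tf}$ in probability. If $f$ and $g$ are not equimeasurable, uniqueness of Laplace transforms provides a $t$ at which the two limits differ.

**Part (ii).** By enlarging $C$, we may assume that $n$ is large and that $\delta_n$ is below a small constant. The densities have the same maximum, the same minimum, and the same kernels $M^0_{[0,n]}$ and $Q_{[0,n]}$.

Let $I$ and $I'$ be intervals of equal length, both as in Proposition 1. Each omits length at most $2T$ from $[0,n]$. By Lemma 1(ii),

$$
Y:=\Gamma^g_{I'}-\Gamma^f_I=O_1\big(T+\sqrt n\{\Omega_n(f)+\Omega_n(g)\}\big)+O_2(T).
$$

The norm $|\cdot|_*$ here is the one attached to $f$ and $I$. It accommodates all the kernels involved, because $\min f=\min g\ge7a/8$.

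Thus $Y$ is small. Apply Lemma 3 to $e^{\Gamma_I^f+Y}-e^{\Gamma_I^f}=\int_0^1e^{\Gamma_I^f+\theta Y}Y\,d\theta$, and use Proposition 1 for each density. This gives

$$
\sup_j\big\|(Z_I^f-Z_{I'}^g)^{(j)}\big\|\le Cn^{-1/2}\delta_n .\tag{9}
$$

For $j=n\pm1$, both restrictions have mass at least $cn^{-1/2}$, because the Poisson means are $n+O(T)$. After normalization, they are therefore within $C\delta_n$ of each other.

For $I=I'=[0,n]$ and $j=n+1$, the normalized laws are $\bar P_f^n$ and $\bar P_g^n$, with lengths multiplied by $n$. This proves the second inequality.

For $j=n-1$, the normalized restriction of $Z_I^f$ is the conditional law of $\{nd_i\}$ given $[nX_{(1)},nX_{(n)}]=I$. Given $W=x\le T$, the conditional laws under $f$ and $g$ are mixtures of such laws over intervals of the same length $n-x$. By (9), they are within $C\delta_n$. Since $\mathbb P(W>T)$ is negligible, the laws $\mathcal W_f$ and $\mathcal W_g$ of $W$ satisfy

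$$
0\le\mathrm{TV}(P_f^n,P_g^n)-\mathrm{TV}(\mathcal W_f,\mathcal W_g)\le C\delta_n .
$$

On $[0,T]^2$, the joint density of $nX_{(1)}$ and $n(1-X_{(n)})$ is

$$
\frac{n-1}n\,\lambda(u)\lambda(n-u')\Big(\frac1n\int_u^{n-u'}\lambda\Big)^{n-2}=f(0)f(1)\,e^{-f(0)u-f(1)u'}\{1+O(T^2n^{-s})\}.
$$

Hence $\mathrm{TV}(\mathcal W_f,\mathcal E_f)\le C\varepsilon_n$, and likewise for $g$. This proves the first inequality.

The final statement follows because $\delta_n\to0$ for $s>1/4$, and because the Laplace transform of $\mathcal E_f$ determines $\{f(0),f(1)\}$. ∎

### A.4 Proof of Theorem 2

We have $1/2\le f\le3/2$. The Hölder bound follows from $\sum_j2^{-js}\min(1,2^jh)\le Ch^s$. The map $x\mapsto kx\bmod1$ preserves Lebesgue measure, so $g_k$ and $f=g_1$ are equimeasurable. Periodicity gives the common endpoint values.

Use $V=V_1$ from Section A.3. On $[1/2,3/2]$, the second derivative of $e^{-x}$ is bounded above and below. Over any arc, the average of $e^{-g_k}$ minus $e^{-\bar g_k}$ is therefore comparable to the variance of $g_k$ on that arc. Integrating over the position of the arc and using Parseval's identity gives, for $n\ge k$,

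$$
\int e^{-g_k}-\int e^{-\bar g_k}\asymp\int g_k^2-\int\bar g_k^2\asymp\sum_{j\ge0}4^{-js}\Big\{1-\mathrm{sinc}^2\Big(\frac{\pi2^jk}n\Big)\Big\}\asymp\Big(\frac kn\Big)^{2s}.
$$

Here $\mathrm{sinc}\,x=\sin x/x$, the last step uses $1-\mathrm{sinc}^2x\asymp\min(1,x^2)$, and the constants depend only on $s$.

Since $\int e^{-g_k}=\int e^{-f}$, equation (7) shows that $\zeta_n=\mathbb E_fV-\mathbb E_{g_k}V$ satisfies

$$
\zeta_n\asymp k^{2s}n^{1-2s}
$$

for $k\ge k_0(s)$ and large $n$. Thresholding $V$ midway between the two means and applying (8) gives

$$
\mathrm{TV}(P_f^n,P_{g_k}^n)\ge1-2\exp\{-\zeta_n^2/(2n)\}.
$$

This proves (i) and (ii).

If $s>1/4$, then $\zeta_n=o(\sqrt n)$. Truncate $V-\mathbb E_fV$ at $\pm2\sqrt{n\log n}$. By (8) and $0\le V\le n$, this changes its mean by $o(1)$ under either density. Hence

$$
\zeta_n-o(1)\le4\sqrt{n\log n}\;\mathrm{TV}(P_f^n,P_{g_k}^n),
$$

which proves (iii). ∎

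### A.5 Proof of Proposition 2

Choose a nondegenerate compact interval $J'\subset\mathrm{int}\,J$ outside which $f=g$. Condition on the observations outside $J$, on the number $N$ inside $J$, and on the smallest and largest observations $u,v$ in $J$.

The event that $N\ge\frac n2\int_Jf$ and $[u,v]\supset J'$ has probability tending to one. On this event the conditioning variables have the same law under $f$ and $g$, because $\int_u^vf=\int_u^vg$.

The other $N-2$ points are independent draws from $f$, or from $g$, restricted to $[u,v]$. After normalization and rescaling to $[0,1]$, these two densities are equimeasurable. They satisfy Assumption 1 with exponent $\min(s,1/2)$ and a constant $H$ independent of $u$ and $v$. By the second inequality of Theorem 1(ii), the laws of the unordered gaps in $[u,v]$ merge uniformly. All other gaps are determined by the conditioning. ∎

### A.6 Proof of Theorem 3

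By Sard's theorem, $f$ has a regular value $c\in(0,\sup f)$. Any component $(x_1,x_2)$ of $\{f>c\}$ is bounded and satisfies $f'(x_1)>0>f'(x_2)$. On a small compact interval $\mathcal V\subset(0,\infty)$ around $c$, the function $f$ has $C^2$ inverse branches $\xi_1,\xi_2$ through $x_1,x_2$. They have disjoint images, and $\xi_1'>0>\xi_2'$.

Take a nonzero smooth $\chi$ supported in the interior of $\mathcal V$, and put $\chi_j(y)=j^{-3/2}\chi(y)\sin jy$. Then $\|\chi_j\|_{C^1}\to0$ and $\int(\chi_j'')^2\to\infty$. For large $j$, define $g_j=(\xi_i+\chi_j)^{-1}$ on $\xi_i(\mathcal V)$ for $i=1,2$, and $g_j=f$ elsewhere.

Each $g_j$ is $C^2$ and has the same critical points as $f$, and $g_j\to f$ in $C^1$. It is equimeasurable with $f$, and hence a density, because

$$
|\xi_1'+\chi_j'|+|\xi_2'+\chi_j'|=|\xi_1'|+|\xi_2'| .
$$

Each $\Psi(g_j'')$ is finite, and

$$
\Psi(g_j'')\ge\int_{\mathcal V}\frac{(\xi_1''+\chi_j'')^2}{(\xi_1'+\chi_j')^5}\,dy\to\infty .
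$$

By Proposition 2, $\mathrm{TV}(P_f^n,P_{g_j}^n)\to0$ for each fixed large $j$.

With $x=h/h_{\mathrm{opt}}(g)$, the ratio of $\mathrm{AMISE}_g(h)$ to its minimum is $(x^4+4/x)/5$. It is at most $L$ only if $4/(5L)\le x\le(5L)^{1/4}$. Since $h_{\mathrm{opt}}(g)$ is proportional to $\{n\Psi(g'')\}^{-1/5}$, a ratio of at most $L$ under $g_j$ requires $n^{1/5}\hat h_n\in\mathcal H_j$. Here $\mathcal H_j\subset(0,\infty)$ is a compact interval that does not depend on $n$ and shrinks to zero as $j\to\infty$.

Choose $m\ge1/\epsilon$ large indices for which the $\mathcal H_j$ are disjoint. Summing over these indices,

$$
\sum_j\mathbb P_{g_j}(n^{1/5}\hat h_n\in\mathcal H_j)=\sum_j\mathbb P_f(n^{1/5}\hat h_n\in\mathcal H_j)+o(1)\le1+o(1).
$$

One of the terms on the left therefore has lower limit at most $1/m\le\epsilon$. This proves the first claim.

For the second claim, $n^{1/5}\hat h_n$ converges in probability to a positive constant under $f$, and hence under every $g_j$. It suffices to take $j$ so large that $\mathcal H_j$ excludes that constant. ∎
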